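\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{observation}{Observation}

\newcommand{\Tpre}{T_{\mathrm{pre}}}
\newcommand{\Tpost}{T_{\mathrm{post}}}
\newcommand{\Spre}{S_{\mathrm{pre}}}
\newcommand{\Spost}{S_{\mathrm{post}}}
\newcommand{\hS}{\widehat S_{\mathrm{pre}}}
\newcommand{\att}{\tau_{\mathrm{ATT}}}
\newcommand{\dd}{\tau_{\mathrm{DD}}}
\newcommand{\hdd}{\widehat\tau_{\mathrm{DD}}}
\newcommand{\hSig}{\widehat\Sigma}
\newcommand{\ci}{\widehat C_\alpha}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Reals}{\mathbb R}

\title{A Short Proof of Valid Inference after a Preliminary Test\\ for Difference-in-Differences}
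\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Difference-in-differences studies commonly report a confidence interval only after the pre-treatment trends have passed a test.
Mikhaeil and Harshaw constructed a test and an interval for which this practice is asymptotically valid, provided that a conditional extrapolation assumption holds and that the pre-treatment violation lies below the threshold of the test by a margin of larger order than $n^{-1/2}$.
In this paper, we give a short and elementary proof of their theorem.
We exhibit a single event on which the test passes and the interval covers, and we bound its probability by the portmanteau theorem and Fatou's lemma.
The argument requires neither consistency of the test nor convergence of the estimated critical value, and it uses no geometric measure theory.
It also proves more: an explicit constant multiple of $n^{-1/2}$ is a sufficient margin.
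Examples show that this order cannot be improved, and that the constant is the best possible for the probability of valid reporting.
\end{abstract}

\section{Introduction}

A difference-in-differences (DID) study identifies a causal effect when the treated and control groups would have followed parallel trends without treatment.
Analysts usually inspect the periods before treatment and proceed only if the trends there look acceptably close to parallel.
The intervals that get reported are therefore selected, and conventional intervals may undercover after this selection \citep{roth}.

\citet{mh} address this problem through their \emph{conditional extrapolation assumption}: whenever the violations of parallel trends before treatment fall under a threshold $M$, their severity bounds the severity of the violations after treatment.
They compare the estimated severity with $M$ and, if this test passes, report a DID interval widened by an estimated bound on the bias.
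Their main result (their Theorem~5.1) is that the interval has asymptotically valid coverage conditional on passing, as long as the true severity is below $M$ by a margin $s_n$ with $\sqrt n\,s_n\to\infty$.
Their proof establishes unconditional coverage, shows separately that the test is consistent, and then combines the two.

In this paper, we prove the theorem by treating the test and the interval together.
The proof rests on the following fact.

\begin{observation}[Informal]
The bound on the estimation error which makes the interval cover also makes the preliminary test pass.
\end{observation}

Consequently, one event accounts for both outcomes.
Its probability is a lower bound on conditional coverage, simply because $\Pr(A\mid B)\geq\Pr(A\cap B)$.
We never need the test to pass with probability tending to one, so the argument continues to work when the margin is only of order $n^{-1/2}$.
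The result is Theorem~\ref{thm:main}, and Appendix~\ref{app:proofs} contains its entire proof.

\subsection{Illustration}

Suppose that there are two periods before treatment and one after.
Let $x$ and $y$ be the errors, multiplied by $\sqrt n$, in the estimated pre-treatment violation and in the DID estimate.
If the interval uses the critical value $f$, then it covers whenever $(x,y)$ lies in the diamond $|x|+|y|<f$.
The test passes whenever $(x,y)$ lies in the strip $|x|<\sqrt n\,s_n$.
As soon as $\sqrt n\,s_n\geq f$, the diamond is contained in the strip, so conditioning on passing can only raise the probability of the diamond.
For independent standard normal errors and 95\% coverage, $f$ is slightly less than $3.17$.
A margin of $3.17$ standard errors is then enough.

\subsection{Related Work}

The closest work is that of \citet{mh}, which contains the only earlier proof of the theorem known to us.
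The assumptions, the test and the interval are theirs.
So are the two deterministic steps that we retain, namely the bound on the bias by H\"older's inequality and the use of the triangle inequality to obtain coverage.
We prove both again below.
Their approach is related to the partial identification methods of \citet{mp} and \citet{rr}.

A later revision of their paper \citep{mhrev} changes the procedure.
According to its introduction, it bases the test on an upper confidence bound and adjusts the interval for the probability of passing, and so obtains uniform conditional coverage.
We make no claim about that procedure or its analysis.
All of our comparisons and theorem numbers refer to the earlier version.

Our treatment of the estimated covariance uses a standard device, which is to place a deterministic cutoff just below the limiting critical value.
A recent instance is the proof of Proposition~4.1 in \citet{fogarty}, which proceeds through weak convergence in probability of the estimated reference distribution.
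That the Gaussian measure of a fixed set is continuous in the covariance is recorded by \citet[Lemma~A of the arXiv version]{cf}.
We need only one direction of this continuity, which Fatou's lemma supplies.

The idea of reducing inference after selection to one event that controls several errors simultaneously is familiar from \citet{berk}.
In general, that reduction gives only unconditional guarantees.
Our contribution is to notice that here the event is contained in the selection event, so that it gives a conditional guarantee as well.
Other routes to conditional coverage include that of \citet{cd}, who apply the Gaussian correlation inequality under an exact null, and that of \citet{hn}, who adjust the interval for the selection rule.

\section{Preliminaries}

We work in the setting of \citet{mh} and largely keep their notation.
For $x\in\Reals^m$ and $1\leq p<\infty$, we write $\|x\|_p=(m^{-1}\sum_j|x_j|^p)^{1/p}$ for the \emph{normalized} $p$-norm, and we set $\|x\|_\infty=\max_j|x_j|$.
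Throughout, $\alpha\in(0,1)$ and $p\in[1,\infty]$ are fixed, and $1/p+1/q=1$.

\subsection{Causal Estimands}

There are $T$ periods, and units with $D=1$ are treated from period $t_0$ onward.
This leaves $\Tpre=t_0-1\geq2$ periods before treatment and $\Tpost=T-\Tpre\geq1$ periods after it.
The observed outcome $Y^{(t)}$ equals the potential outcome $Y^{(t)}(1)$ if $D=1$ and $t\geq t_0$, and equals $Y^{(t)}(0)$ otherwise.
For $t\geq t_0$, the average treatment effect on the treated and the DID estimand are
\begin{align*}
\att^{(t)}&=\E[Y^{(t)}(1)-Y^{(t)}(0)\mid D=1],\\
\dd^{(t)}&=\E[Y^{(t)}-Y^{(t_0-1)}\mid D=1]-\E[Y^{(t)}-Y^{(t_0-1)}\mid D=0].
\end{align*}
Their averages over $t=t_0,\dots,T$ are denoted $\att$ and $\dd$, and the target of inference is $\att$.
For $t\geq2$, the iterative violation of parallel trends is
\[
R^{(t)}=\E[Y^{(t)}(0)-Y^{(t-1)}(0)\mid D=1]-\E[Y^{(t)}(0)-Y^{(t-1)}(0)\mid D=0].
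\]

\subsection{Estimators}

Let $R=(R^{(2)},\dots,R^{(t_0-1)})$ collect the pre-treatment violations.
The identified quantities and their estimators form the vectors
\[
\theta=\big(R,\dd^{(t_0)},\dots,\dd^{(T)}\big)
\quad\text{and}\quad
\widehat\theta=\big(\widehat R,\hdd^{(t_0)},\dots,\hdd^{(T)}\big)
\]
in $\Reals^{T-1}$.
We write $\hdd$ for the average of the last $\Tpost$ entries of $\widehat\theta$, and $W_n=\sqrt n\,(\widehat\theta-\theta)$ for the scaled error at sample size $n$.
A symmetric matrix $\hSig$ estimates the covariance of $W_n$.

\subsection{Asymptotic Analysis}

Limits are taken along a sequence of populations indexed by $n$, with $T$ and $t_0$ fixed.
Every estimand may vary with $n$, as may the threshold $M$ below.

\begin{assumption}[Asymptotic Normality]\label{a:clt}
$W_n$ converges in distribution to $\mathcal N(0,\Sigma)$.
\end{assumption}

\begin{assumption}[Consistent Variance Estimation]\label{a:var}
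$\Sigma$ is positive definite, and $\hSig\to\Sigma$ in probability.
\end{assumption}

Mikhaeil and Harshaw also assume that $\theta$ converges, which we do not need.
We use Assumption~\ref{a:clt} through the portmanteau theorem \citep[Lemma~2.2]{vdv}: if $W_n$ converges in distribution to $Z$, then $\liminf_n\Pr(W_n\in O)\geq\Pr(Z\in O)$ for every open set $O$.

\section{The Conditional Extrapolation Assumption}

The severities of the violations before and after treatment are
\[
\Spre=\|R\|_p
\quad\text{and}\quad
\Spost=\|(R^{(t_0)},\dots,R^{(T)})\|_p .
\]
The analyst chooses a threshold $M$ under which the first may be used to bound the second.

\begin{assumption}[Conditional Extrapolation]\label{a:ext}
$\Spost\leq\Spre$ whenever $\Spre\leq M$.
\end{assumption}

The assumption enters only through the following bound on the bias, in which $\kappa=\|(1,2,\dots,\Tpost)\|_q$.

\begin{proposition}[Mikhaeil and Harshaw]\label{prop:bias}
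Under Assumption~\ref{a:ext}, if $\Spre\leq M$, then $|\dd-\att|\leq\kappa\Spre$.
\end{proposition}

\section{Conditionally Valid Inference}

In this section, we recall the procedure, state the theorem, and compare our proof with the original one.
We then ask how much separation is needed.

\subsection{The Preliminary Test and the Confidence Interval}

Let $\hS=\|\widehat R\|_p$.
The preliminary test is $\phi=\mathbf 1[\hS\geq M]$, and it \emph{passes} when $\phi=0$.
The confidence interval is
\[
\ci=\hdd\pm\Big\{\kappa\hS+\frac{f(\alpha,\hSig)}{\sqrt n}\Big\}.
\]
To define the critical value $f$, let
\[
\psi(x,y)=\Big|\frac1{\Tpost}\sum_{j=1}^{\Tpost}y_j\Big|+\kappa\|x\|_p
\qquad\text{for }(x,y)\in\Reals^{\Tpre-1}\times\Reals^{\Tpost}.
\]
For a positive definite matrix $V$, let $g_V$ be the density of $\mathcal N(0,V)$, and let
\[
G_V(c)=\int_{\{\psi\geq c\}}g_V(w)\,dw
\]
be the corresponding tail probability of $\psi$.
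Then $f(\alpha,V)$ is the solution $c$ of $G_V(c)=\alpha$, which exists and is unique by Lemma~\ref{lem:def}.
Any convention may be used when $\hSig$ is not positive definite.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{a:clt}--\ref{a:ext} hold, and suppose that
\begin{equation}\label{eq:sep}
\liminf_{n\to\infty}\ \kappa\sqrt n\,(M-\Spre)\ \geq\ f(\alpha,\Sigma).
\end{equation}
Then
\[
\liminf_{n\to\infty}\Pr(\att\in\ci\mid\phi=0)
\ \geq\
\liminf_{n\to\infty}\Pr(\att\in\ci\text{ and }\phi=0)
\ \geq\ 1-\alpha .
\]
In particular, this holds whenever $\Spre\leq M-s_n$ with $\sqrt n\,s_n\to\infty$.
\end{theorem}

The last sentence is the well-separated null of \citet{mh}, under which the left side of \eqref{eq:sep} is infinite.
Theorem~\ref{thm:main} therefore contains their Theorem~5.1 on conditional coverage.
It also contains their Theorem~5.2 on the joint probability, which they call the \emph{probability of valid reporting}.

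The proof fixes a number $c$ just below $f(\alpha,\Sigma)$ and considers the event
\[
\psi(W_n)<c<f(\alpha,\hSig).
\]
On this event, the errors of $\hdd$ and $\kappa\hS$ add up to less than $c/\sqrt n$.
Such errors are too small to make the test reject, and too small to make the interval miss.
In large samples, the first inequality holds with probability nearly $1-\alpha$, and the second with probability nearly one.

\subsection{Comparison to the Original Proof}

Apart from the two deterministic steps that the proofs share, the original proof has four components.
Three of them are absent from ours, and the remaining one becomes elementary.

\begin{enumerate}
\item It constructs a density for the limit law of $\psi(W_n)$ using Rademacher's theorem, a lower bound on the gradient, and the coarea formula (their Lemma~D.2).
We need only that the equation defining $f$ can be solved, which follows from Fubini's theorem.
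\item It uses the convergence of $f(\alpha,\hSig)$ to $f(\alpha,\Sigma)$ to evaluate a limiting probability.
This calls for continuity of $f$ in the covariance matrix, which is a further step beyond the argument for a fixed matrix given in that lemma.
We use one inequality at one fixed cutoff.
\item It proves that the test is consistent, by way of Prokhorov's theorem (their Theorem~4.1).
We make no separate probability estimate for the test.
\item It removes the conditioning through the law of total probability and the limit $\Pr(\phi=1)\to0$.
We use only $\Pr(\phi=0)\leq1$.
\end{enumerate}

The last two components are in fact unavailable under \eqref{eq:sep}.
For example, let $\Tpre=2$, $\Spre=0$ and $M=f(\alpha,\Sigma)/(\kappa\sqrt n)$.
Theorem~\ref{thm:main} applies, although $\Pr(\phi=1)$ converges to $\Pr(\kappa|Z_1|\geq f(\alpha,\Sigma))>0$, where $Z\sim\mathcal N(0,\Sigma)$.

\subsection{Sharpness of the Separation}

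The next result is not used in the proof of Theorem~\ref{thm:main}.
It shows that the constant in \eqref{eq:sep} cannot be lowered for valid reporting, and that conditional coverage can fail when the margin is a small multiple of $n^{-1/2}$.

\begin{proposition}\label{prop:sharp}
Let $\lambda\in(0,1)$ and $\delta>0$.
Each of the following occurs for some sequence of populations that satisfies Assumptions~\ref{a:clt}--\ref{a:ext} and along which $\theta$ converges.
\begin{enumerate}
\item[(a)] $\kappa\sqrt n\,(M-\Spre)=\lambda f(\alpha,\Sigma)$, and $\lim_n\Pr(\phi=0)<1-\alpha$.
\item[(b)] $\sqrt n\,(M-\Spre)$ is a positive constant, and $\lim_n\Pr(\att\in\ci\mid\phi=0)<(1-\alpha)^2+\delta$.
\end{enumerate}
\end{proposition}

Part (b) also settles a point of notation.
\citet{mh} write their separation as $s_n=\omega(n^{-1/2})$ and define $\omega$ by a limit superior.
Their proof uses the customary meaning $\sqrt n\,s_n\to\infty$, which is also the definition in their revision.
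This reading is necessary: using the margin of part (b) for even $n$, and the margin $n^{-1/4}$ in the same model for odd $n$, gives $\limsup_n\sqrt n\,s_n=\infty$ without conditional validity.

\section{Conclusion}

The conditional validity theorem of Mikhaeil and Harshaw follows from one event that implies both passing and coverage.
This argument is shorter than the original, and it replaces a diverging margin with a fixed number of standard errors.
We have not determined whether a smaller constant in \eqref{eq:sep} would suffice for conditional coverage alone.

\begin{thebibliography}{99}

\bibitem[Berk et~al.(2013)]{berk}
Berk, R., Brown, L., Buja, A., Zhang, K., and Zhao, L. (2013).
Valid post-selection inference.
\emph{Annals of Statistics} 41(2), 802--837.

\bibitem[Cohen and Fogarty(2022)]{cf}
Cohen, P.~L. and Fogarty, C.~B. (2022).
Gaussian prepivoting for finite population causal inference.
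\emph{Journal of the Royal Statistical Society, Series B} 84(2), 295--320. arXiv:2002.06654.

\bibitem[de~Chaisemartin and D'Haultf{\oe}uille(2026)]{cd}
de~Chaisemartin, C. and D'Haultf{\oe}uille, X. (2026).
Is inference conditional on not rejecting a pre-test less reliable than unconditional inference?
Working paper.

\bibitem[Fogarty(2026)]{fogarty}
Fogarty, C.~B. (2026).
Gaussian comparison above the median.
arXiv:2607.06874.

\bibitem[Hoshino and Nakano(2026)]{hn}
Hoshino, T. and Nakano, R. (2026).
Valid tests and confidence intervals in difference-in-differences.
arXiv:2610.01464.

\bibitem[Manski and Pepper(2018)]{mp}
Manski, C.~F. and Pepper, J.~V. (2018).
How do right-to-carry laws affect crime rates? Coping with ambiguity using bounded-variation assumptions.
\emph{Review of Economics and Statistics} 100(2), 232--244.

\bibitem[Mikhaeil and Harshaw(2025)]{mh}
Mikhaeil, J.~M. and Harshaw, C. (2025).
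Valid inference when testing violations of parallel trends for difference-in-differences.
arXiv:2510.26470, first posted October 2025.
Cited in the version whose Section~5 is titled ``Conditionally Valid Inference.''

\bibitem[Mikhaeil and Harshaw(2026)]{mhrev}
Mikhaeil, J.~M. and Harshaw, C. (2026).
Revision of arXiv:2510.26470, dated December 15, 2026.

\bibitem[Rambachan and Roth(2023)]{rr}
Rambachan, A. and Roth, J. (2023).
A more credible approach to parallel trends.
\emph{Review of Economic Studies} 90(5), 2555--2591.

\bibitem[Roth(2022)]{roth}
Roth, J. (2022).
Pretest with caution: Event-study estimates after testing for parallel trends.
\emph{American Economic Review: Insights} 4(3), 305--322.

\bibitem[van~der Vaart(1998)]{vdv}
van~der Vaart, A.~W. (1998).
\emph{Asymptotic Statistics}.
Cambridge University Press.

\end{thebibliography}

\appendix

\section{Proofs of Main Results}\label{app:proofs}

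\subsection{A Technical Lemma}

We first check that the critical value is well defined.

\begin{lemma}\label{lem:def}
For positive definite $V$, the function $G_V$ decreases continuously and strictly from $1$ to $0$ on $[0,\infty)$.
\end{lemma}

\begin{proof}
Since $0\leq\psi<\infty$, we have $G_V(0)=1$ and $G_V(c)\to0$ as $c\to\infty$.
A level set $\{\psi=c\}$ meets each line parallel to the last coordinate axis in at most two points.
It is therefore null by Fubini's theorem, which gives continuity.
For $0\leq a<b$, the set $\{a<\psi<b\}$ is open and nonempty, so $G_V(a)>G_V(b)$.
\end{proof}

\subsection{Bound on the Bias (Proposition~\ref{prop:bias})}

\begin{proof}
The definitions telescope to $\dd^{(t)}-\att^{(t)}=\sum_{s=t_0}^tR^{(s)}$.
Averaging over $t$, and then applying H\"older's inequality and Assumption~\ref{a:ext}, gives
\[
|\dd-\att|=\Big|\frac1{\Tpost}\sum_{s=t_0}^T(T-s+1)R^{(s)}\Big|
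\leq\kappa\Spost\leq\kappa\Spre .\qedhere
\]
\end{proof}

\subsection{Conditionally Valid Inference (Theorem~\ref{thm:main})}

\begin{proof}
Fix $\beta\in(\alpha,1)$ and put $c=f(\beta,\Sigma)$, so that $0<c<f(\alpha,\Sigma)$.
By \eqref{eq:sep}, we may take $n$ large enough that $\Spre+c/(\kappa\sqrt n)\leq M$.
Define
\[
E_n=\{\psi(W_n)<c<f(\alpha,\hSig)\}.
\]

\emph{On $E_n$, the test passes and the interval covers.}
The triangle inequality gives $|\hS-\Spre|\leq\|\widehat R-R\|_p$, so on $E_n$ we have
\[
|\hdd-\dd|+\kappa|\hS-\Spre|\ \leq\ \frac{\psi(W_n)}{\sqrt n}\ <\ \frac c{\sqrt n}.
\]
Hence $\hS<\Spre+c/(\kappa\sqrt n)\leq M$, and the test passes.
By Proposition~\ref{prop:bias} and the same display,
\[
|\hdd-\att|\ \leq\ |\hdd-\dd|+\kappa\Spre\ <\ \kappa\hS+\frac c{\sqrt n}\ <\ \kappa\hS+\frac{f(\alpha,\hSig)}{\sqrt n},
\]
and the interval covers.

\emph{The event $E_n$ has limiting probability at least $1-\beta$.}
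The set $\{\psi<c\}$ is open, so Assumption~\ref{a:clt} and the portmanteau theorem give
\[
\liminf_{n\to\infty}\Pr(\psi(W_n)<c)\geq1-G_\Sigma(c)=1-\beta .
\]
Symmetric matrices $V$ near $\Sigma$ are positive definite, and $g_V\to g_\Sigma$ pointwise as $V\to\Sigma$.
Fatou's lemma therefore gives
\[
\liminf_{V\to\Sigma}G_V(c)\geq G_\Sigma(c)=\beta>\alpha .
\]
Thus $G_V(c)>\alpha$, and hence $c<f(\alpha,V)$, for all $V$ in a neighborhood of $\Sigma$.
By Assumption~\ref{a:var}, $\hSig$ lies in this neighborhood with probability tending to one.
It follows that $\liminf_n\Pr(E_n)\geq1-\beta$.

For large $n$, we now have $\Pr(\phi=0)\geq\Pr(E_n)>0$ and
\[
\Pr(\att\in\ci\mid\phi=0)\ \geq\ \Pr(\att\in\ci\text{ and }\phi=0)\ \geq\ \Pr(E_n).
\]
Take the limit inferior in $n$, and then let $\beta\downarrow\alpha$.
\end{proof}

\section{Sharpness of the Separation (Proposition~\ref{prop:sharp})}

\begin{proof}
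Both examples have $\Tpost=1$, so that $\kappa=1$, and no treatment effect, so that $\att=0$.
Draw $n$ independent units with $\Pr(D=1)=1/2$ and $Y^{(1)}=0$.
Given $D$, let the vector of increments $(Y^{(t)}-Y^{(t-1)})_{t=2}^T$ have law $\mathcal N(D\theta,\Sigma/4)$, with $\theta$ and $\Sigma$ chosen below.
Then $(R^{(2)},\dots,R^{(T)})=\theta$.
Let $\widehat\theta$ be the difference between the two groups' mean increments, and let $\hSig=\Sigma$.
Assumptions~\ref{a:clt} and~\ref{a:var} hold for every positive definite $\Sigma$.

Let $U_1,U_2,U_3$ be independent standard normal variables, let $z$ satisfy $\Pr(|U_1|\leq z)=1-\alpha$, and let $\varepsilon\in(0,1)$.
In each example, $\Sigma$ is the covariance of a nondegenerate Gaussian vector $Z$ for which $\psi(Z)\to|U_1|$ almost surely as $\varepsilon\to0$.
The distribution function of $|U_1|$ is continuous and strictly increasing on $[0,\infty)$, so $f_\varepsilon=f(\alpha,\Sigma)$ tends to $z$.

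(a) Take $\Tpre=2$, $\theta=0$, $Z=(U_1,\varepsilon U_2)$ and $M=\lambda f_\varepsilon/\sqrt n$.
Then $\Spre=\Spost=0$, so Assumption~\ref{a:ext} holds, and $\Pr(\phi=0)\to\Pr(|U_1|<\lambda f_\varepsilon)$.
This limit is less than $1-\alpha$ once $\varepsilon$ is small enough that $\lambda f_\varepsilon<z$.

(b) Take $\Tpre=3$, $p=\infty$, $M=1$ and
\[
\theta=\Big(1-\frac{\varepsilon^2}{\sqrt n}\Big)(1,1,-1),
\qquad
Z=\big(\varepsilon(U_1+U_2),\ \varepsilon(U_1-U_2),\ U_1+\varepsilon U_3\big).
\]
Then $\Spre=\Spost=M-\varepsilon^2/\sqrt n$, so Assumption~\ref{a:ext} holds.
With probability tending to one, the entries of $\widehat\theta$ have the same signs as those of $\theta$.
In that case, the test passes exactly when $\max(W_{n,1},W_{n,2})<\varepsilon^2$, and the interval covers exactly when $-W_{n,3}\leq\max(W_{n,1},W_{n,2})+f_\varepsilon$.
The boundaries of these regions lie in finitely many hyperplanes, so the conditional coverage converges as $n\to\infty$ to
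\[
\Pr\Big(-U_1-\varepsilon U_3\leq\varepsilon(U_1+|U_2|)+f_\varepsilon\ \Big|\ U_1+|U_2|<\varepsilon\Big).
\]
As $\varepsilon\to0$, dominated convergence shows that this tends to
\[
\frac{\Pr(|U_2|<-U_1\leq z)}{\Pr(|U_2|<-U_1)}=\frac{(1-\alpha)^2/4}{1/4}=(1-\alpha)^2 .
\]
Here we used that the diagonals cut both the plane and the square $[-z,z]^2$ into four parts of equal Gaussian measure.
A sufficiently small $\varepsilon$ gives the claim.
\end{proof}

\end{document}
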